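# Symmetry of Generalized Second Derivatives and Invariance of Domain

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the symmetry of the Hessian survives for prox-regular functions on an arbitrary Banach space $X$, without any second-order differentiability assumption. For directions in $X$, the firm coderivative of the localized subdifferential is contained in its strict graphical derivative. This leads to a substitute for Brouwer's invariance of domain, which fails for general maps in infinite dimensions. In a reflexive space, a Lipschitz uniqueness estimate for such a subdifferential implies its strong regularity. In a Hilbert space, such a subdifferential is open as soon as it is injective and proper; this applies to all locally Lipschitzian gradient maps. We also extend the inclusion of Rockafellar and Zagrodny to twice Mosco epi-differentiable convex functions on reflexive spaces, and we show that it fails in the plane without twice epi-differentiability.

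**Keywords** Coderivatives • Invariance of domain • Moreau regularization • Prox-regular functions • Strict derivatives • Strong regularity • Subdifferentials

## 1 Introduction

A self-adjoint operator $A$ on a Hilbert space satisfying $\|Ax\|\ge\|x\|$ for all $x$ is invertible. The reason is symmetry: a vector orthogonal to its range would lie in its kernel. One would like to argue in the same way for nonsmooth variational problems, but one then meets two families of second derivatives. Uniqueness of solutions is governed by the primal ones, the graphical derivatives of the subdifferential. Existence is governed by the dual ones, its coderivatives. For a smooth function the two families agree, by Schwarz's theorem. What remains of this agreement in general?

Penot [14] undertook to relate the various second derivatives in infinite dimensional spaces, using an arbitrary subdifferential and the Moreau regularization. His paper treats both families but does not compare one with the other. The main known comparison is due to Rockafellar and Zagrodny [18]. They show that in finite dimensions the graphical derivative is contained in the limiting coderivative, provided the function is prox-regular, subdifferentially continuous and twice epi-differentiable. We shall see that the last assumption cannot be dropped (Proposition 3).

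Our first aim is to show that an inclusion going from the dual side to the primal side requires no such assumption. For a prox-regular function on any Banach space $X$, and for directions in $X$, the firm coderivative of the localized subdifferential is contained in its strict derivative (Theorem 1).

Our second aim is to show that, for such subdifferentials, uniqueness implies existence. In a reflexive space a Lipschitz uniqueness estimate suffices (Theorem 2). In a Hilbert space, or in $L^p$ with $1<p\le2$, no estimate is needed: an injective and proper subdifferential of this kind is open (Theorem 3). The shift on $\ell_2$ shows that both statements are false for general maps. The classical infinite dimensional versions of Brouwer's theorem rest on a degree theory or on monotonicity (see [3]). Here the existence of a potential takes their place.

We also obtain a version of Theorem 1 for locally Lipschitzian functions of finitely many variables (Theorem 4). For convex functions, we extend the result of [18] to reflexive spaces (Proposition 2).

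## 2 Coderivatives and Strict Derivatives of Subdifferentials

Throughout, $X$ is a real Banach space and $f:X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous. We write $B[x,r]$ for a closed ball, we set $j:=\|\cdot\|^2$, and we give $Z:=X\times X^*$ the sum norm. The subscripts $F$, $L$, $C$ refer to the firm (Fréchet), limiting and Clarke constructions [10, 13].

We use only two properties of the subdifferential $\partial f:X\rightrightarrows X^*$.

**(S1)** $\partial_Ff(x)\subset\partial f(x)$ for all $x$.

**(S2)** If $k$ is convex and continuous and $f+k$ has a finite local minimum at $x_0$, then for every $\eta>0$ there are $x,x'\in B[x_0,\eta]$, $x^*\in\partial f(x)$ and $y^*\in\partial k(x')$ with $|f(x)-f(x_0)|\le\eta$ and $\|x^*+y^*\|\le\eta$.

Here $\partial k$ is the subdifferential of convex analysis. The Clarke subdifferential has these properties in every Banach space. The firm, directional and limiting subdifferentials have them in Asplund spaces, hence in reflexive spaces.

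Following [1, 15], $f$ is *prox-regular* at $\bar p:=(\bar x,\bar x^*)\in\operatorname{gph}\partial f$ if there are $\rho,c>0$ such that

$$f(x')\ge f(x)+\langle x^*,x'-x\rangle-c\|x'-x\|^2\qquad\forall x'\in B[\bar x,\rho],\ \forall(x,x^*)\in G,\tag{1}$$

where

$$G:=\{(x,x^*)\in\operatorname{gph}\partial f:\ \|x-\bar x\|<\rho,\ \|x^*-\bar x^*\|<\rho,\ f(x)<f(\bar x)+\rho\}.$$

We call the multimap $T$ with graph $G$ the *localized subdifferential*.

By (1), the function $(x,x^*)\mapsto f(x)$ is continuous on $G$. Hence the germ of $G$ at $\bar p$ does not depend on $\rho$. Moreover $f$ is prox-regular at every point of $G$, with a localization that agrees with $G$ near that point. Passing to the limit in (1) and using (S1), one sees that $G$ is closed near $\bar p$.

The basic example is $f=g+\varphi$, where $g$ is closed, proper and convex and $\varphi$ has a locally Lipschitzian derivative. Then $T$ agrees with $\partial g+\varphi'$ near $\bar p$. This covers the paraconvex functions on Hilbert spaces considered in [14].

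For a multimap $T$ with graph $G$ and for $\bar p\in G$, $w\in X$, $w^*\in X^*$, we write:

- $w^*\in DT(\bar p)(w)$ (*graphical derivative*) if $(p_n-\bar p)/t_n\to(w,w^*)$ for some $t_n\to0_+$ and $p_n\in G$;
- $w^*\in D_ST(\bar p)(w)$ (*strict derivative*) if $(p_n'-p_n)/t_n\to(w,w^*)$ for some $t_n\to0_+$ and $p_n,p_n'\to\bar p$ in $G$;
- $w^*\in D_F^*T(\bar p)(w)$ (*firm coderivative*) if the linear form
$$\ell(x,x^*):=\langle w^*,x\rangle-\langle x^*,w\rangle\tag{2}$$
belongs to $N_F(G,\bar p)$, that is, if $\ell(p-\bar p)\le o(\|p-\bar p\|)$ for $p\in G$.

These limits are norm limits. When $X$ is reflexive, $w^*\in D_L^*T(\bar p)(w)$ means that $\ell$ is the weak limit of a sequence of firm normals to $G$ at points converging to $\bar p$.

In finite dimensions, $D_ST$ and $D_L^*T$ are known to contain a common family of subspaces [5] and to coincide under strict proto-differentiability [6]. For a Lipschitzian gradient their values have the same convex hulls [17]. We have not found the following inclusion in the literature, even for $X=\mathbb R^N$.

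**Theorem 1.** *Let $X$ be a Banach space and let $f$ be prox-regular at $\bar p$, with localized subdifferential $T$. Then*

$$\forall w\in X\qquad D_F^*T(\bar p)(w)\subset D_ST(\bar p)(w).$$

*More precisely, given $w^*\in D_F^*T(\bar p)(w)$ and $\varepsilon>0$, there is $K>0$ such that for all small $t>0$ one can find $p,p'\in G\cap B[\bar p,Kt]$ with $\|p'-p-t(w,w^*)\|\le\varepsilon t$.*

Applying the theorem at nearby points, we get $D_L^*T(\bar p)\subset D_ST(\bar p)$ in finite dimensions. The same holds in reflexive spaces if weak limits of the quotients are allowed in the definition of $D_ST$.

The proof requires two lemmas.

**Lemma 1.** *Let $k$ be convex and continuous, let $\alpha,r>0$, and let $x_0\in\operatorname{dom}f$ minimize $f+k$ on $B[x_0,r]$ up to $\alpha r$. Then there are $x,x'\in B[x_0,r]$, $x^*\in\partial f(x)$ and $y^*\in\partial k(x')$ such that*

$$\|x^*+y^*\|\le3\alpha,\qquad(f+k)(x)\le(f+k)(x_0)+\alpha r.$$

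*Proof.* Ekeland's principle gives $x_1\in B[x_0,r/2]$ with $(f+k)(x_1)\le(f+k)(x_0)$ that minimizes $f+k+2\alpha\|\cdot-x_1\|$ on $B[x_0,r]$. It remains to apply (S2) and the sum rule of convex analysis. $\square$

We may translate the variable, subtract a continuous affine function from $f$ and multiply $f$ by a positive number, transforming $\partial f$ accordingly. These operations preserve (S1) and (S2). Thus, shrinking $\rho$ if necessary, we assume that $\bar p=0$, $f(0)=0$ and $c\le1$; we can even take $c$ as small as we wish. In particular $f\ge-j$ on $B[0,\rho]$.

Our tool is the tilted Moreau envelope

$$e(a,a^*):=\inf_{\|x\|\le\rho}\big(f(x)-\langle a^*,x-a\rangle+4\|x-a\|^2\big).\tag{3}$$

It is finite, and Lipschitzian on bounded subsets of $Z$. We fix $\sigma>0$ such that $20\sigma<\rho$, $6\sigma^2<\rho$ and $G\cap B[0,20\sigma]$ is closed.

**Lemma 2.** *Let $q:=(a,a^*)$ satisfy $s:=\|q\|\le\sigma$. There are $\delta\in[0,2s]$ and points $p_n:=(x_n,x_n^*)\in G$ such that $(x_n)$ is a minimizing sequence in (3), $\|x_n-a\|\to\delta$, $\|x_n^*-a^*\|\to8\delta$, and*

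$$f(b)\ge e(q)+\langle x_n^*,b-a\rangle+4\delta^2-\|b-x_n\|^2+o(1)\qquad\forall b\in B[0,\rho],\tag{4}$$

$$e(b,x_n^*)\ge e(q)+\langle x_n^*,b-a\rangle+4\delta^2-2\|b-x_n\|^2+o(1)\qquad\forall b\in X,\tag{5}$$

*where the terms $o(1)$ do not depend on $b$. Moreover $a^*-x_n^*-4y_n^*\to0$ for some $y_n^*\in\partial j(d_n)$ with $d_n-(x_n-a)\to0$.*

*Proof.* Taking $x=0$ in (3) gives $e(q)\le4s^2$. On the other hand, with $d:=x-a$, the function minimized in (3) is at least $2\|d\|^2-s\|d\|-2s^2$. Hence every minimizing sequence satisfies $\limsup\|x_n-a\|\le2s$, and eventually stays away from the boundary of $B[0,\rho]$.

Lemma 1, applied with $\alpha=r\to0$, replaces such a sequence by another minimizing sequence $(x_n)$, with $x_n^*\in\partial f(x_n)$ satisfying the last assertion. Along a subsequence, $\|x_n-a\|\to\delta\le2s$. Since $\|y_n^*\|=2\|d_n\|$ and $\langle y_n^*,d_n\rangle=2\|d_n\|^2$, we get

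$$\|a^*-x_n^*\|\to8\delta,\qquad\langle a^*-x_n^*,x_n-a\rangle\to8\delta^2.$$

Thus $\|p_n\|\le19s+o(1)$ and $f(x_n)\le6s^2+o(1)$, so that $p_n\in G$ for $n$ large. We also have

$$f(x_n)+\langle x_n^*,a-x_n\rangle=e(q)+\langle a^*-x_n^*,x_n-a\rangle-4\delta^2+o(1)=e(q)+4\delta^2+o(1).$$

Combined with (1), this gives (4). To obtain (5), insert (4), written at $x$, in the definition of $e(b,x_n^*)$ and use $\|x-x_n\|^2\le2\|x-b\|^2+2\|b-x_n\|^2$. $\square$

*Proof of Theorem 1.* By homogeneity we may suppose $\|w\|,\|w^*\|\le1$. Given $\varepsilon\in\,]0,1[$, choose $r\in\,]0,\sigma]$ such that $\ell(p)\le\varepsilon\|p\|$ on $G\cap B[0,20r]$. For $t\in\,]0,r]$ and $q:=(a,a^*)\in B[0,r]$, set

$$\Psi(q):=f(a+tw)-e(q)-t\langle w^*,a\rangle+2\varepsilon t\|q\|.$$

This function is lower semicontinuous. Since $f\ge-j$ on $B[0,\rho]$, we have $e(-tw,0)\ge-2t^2$, whence $\Psi(-tw,0)\le5t^2$.

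To bound $\Psi$ from below, use Lemma 2 and take $b:=a+tw$ in (4). This gives

$$f(a+tw)-e(q)\ge t\langle x_n^*,w\rangle+2\delta^2-2t^2+o(1).$$

Since $\|p_n\|\le s+9\delta+o(1)$, it follows that

$$\begin{aligned}\Psi(q)&\ge-t\ell(p_n)-t\delta+2\delta^2-2t^2+2\varepsilon ts+o(1)\\&\ge\varepsilon ts+2\delta^2-10t\delta-2t^2+o(1).\end{aligned}$$

Therefore $\Psi(q)\ge\varepsilon t\|q\|-15t^2$.

Ekeland's principle now provides $q:=(a,a^*)$ with $\Psi(q)\le5t^2$ that minimizes $\Psi+\varepsilon t\|\cdot-q\|$ on $B[0,r]$. The lower bound shows that $\|q\|\le20t/\varepsilon$. Let $\delta$ and $(p_n)$ be associated with this $q$ by Lemma 2.

For $t$ small, $n$ large and $\|b-a\|\le\varepsilon t$, the point $(b,x_n^*)$ lies in $B[0,r]$. Comparing it with $q$ and using (5), we obtain

$$\begin{aligned}f(b+tw)-f(a+tw)\ge{}&\langle x_n^*+tw^*,b-a\rangle+4\delta^2-2\|b-x_n\|^2\\&-3\varepsilon t(\|b-a\|+8\delta)+o(1).\end{aligned}\tag{6}$$

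The choice $b=a$ yields $2\delta^2\le24\varepsilon t\delta$, so that $\delta\le12\varepsilon t$. The terms following the first one on the right side of (6) then add up to at least $-295\varepsilon^2t^2+o(1)$.

Fix $n$ large. Then $\|x_n-a\|\le13\varepsilon t$ and $\|p_n\|\le\|q\|+109t$. Moreover $y_0:=a+tw$ minimizes $f-\langle x_n^*+tw^*,\cdot\rangle$ on $B[y_0,\varepsilon t]$ up to $300\varepsilon^2t^2$. Lemma 1 gives $y$ and $y^*\in\partial f(y)$ with

$$\|y-y_0\|\le\varepsilon t,\qquad\|y^*-x_n^*-tw^*\|\le900\varepsilon t,\qquad f(y)\le f(y_0)+O(t^2).$$

Here $\varepsilon$ is fixed, and $f(y_0)\le5t^2+e(q)+t\|q\|\le O(t^2)$. Hence $p':=(y,y^*)$ belongs to $G$ for $t$ small. Both $p_n$ and $p'$ are $O(t)$, and

$$\|p'-p_n-t(w,w^*)\|\le914\,\varepsilon t.$$

Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

## 3 Invariance of Domain

A multimap $T$ is *strongly regular* at $\bar p$ if its inverse has a single-valued Lipschitzian localization defined on a whole neighborhood of $\bar x^*$ (compare [16]). This combines an estimate with an existence statement.

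In finite dimensions, $G$ is a Lipschitzian manifold [15], and existence follows from the estimate by Brouwer's theorem, as in Kummer's inverse function theorem [9]. In infinite dimensions, results on tilt stability such as those of [4] concern minimizers and lead to monotone localizations. The next theorem applies to arbitrary stationary points.

**Theorem 2.** *Let $X$ be reflexive and let $f$ be prox-regular at $\bar p$. Then $T$ is strongly regular at $\bar p$ if, and only if, there is $\kappa>0$ such that*

$$\|x-y\|\le\kappa\|x^*-y^*\|\tag{7}$$

*for all $(x,x^*),(y,y^*)\in G$ near $\bar p$.*

*Proof.* Necessity is clear. For sufficiency, let $\bar p=0$ and choose $r>0$ such that $G_r:=G\cap B[0,r]$ is closed and (7) holds on $G_r$. By completeness, the projection $R$ of $G_r$ on $X^*$ is closed. We have to show that it is a neighborhood of $0$.

Suppose that $b^*\notin R$ and $\|b^*\|<r/(4+4\kappa)$. The function $k(x,x^*):=\|x^*-b^*\|$ has an infimum $m\in\,]0,\|b^*\|]$ on $G_r$. Given $\eta\in\,]0,\min(m,r/2)[$, choose $p_0\in G_r$ with $k(p_0)\le\min(m+\eta^2,\|b^*\|)$. By (7), $\|p_0\|<r/2$.

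Apply Lemma 1 in the reflexive space $Z$, with the firm subdifferential, to the indicator function of $G_r$ on the ball $B[p_0,\eta]$. On this ball the subgradients of $k$ have the form $(0,u)$ with $\|u\|=1$. We get a point $p\in G$ with $\|p\|<r$ and a firm normal $(w^*,-w)\in X^*\times X$ to $G$ at $p$ such that

$$\|w^*\|\le3\eta,\qquad\|w\|\ge1-3\eta.$$

By Theorem 1, $w^*\in D_ST(p)(w)$. Then (7) implies $\|w\|\le\kappa\|w^*\|$, which is impossible for $\eta$ small. $\square$

With more convexity of the norm, the estimate can be replaced by a topological assumption. Let us say that $X$ is *2-convex* if it has an equivalent norm whose square $j$ is Fréchet differentiable and satisfies, for some $\gamma\in\,]0,1]$,

$$j(u+v)\ge j(u)+\langle j'(u),v\rangle+\gamma\|v\|^2\qquad\forall u,v\in X.\tag{8}$$

Such a space is reflexive and $j'$ is continuous. Hilbert spaces and the spaces $L^p$ with $1<p\le2$ are examples.

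A continuous map is *proper* if inverse images of compact sets are compact. For an injective map between metric spaces, this means that it is a homeomorphism onto a closed set. We denote by $\pi$ the projection $(x,x^*)\mapsto x^*$.

**Theorem 3.** *Let $X$ be a Hilbert space or, more generally, a 2-convex space, and let $f$ be prox-regular at $\bar p$. Suppose that $\pi:G\cap W\to X^*$ is injective and proper for some neighborhood $W$ of $\bar p$. Then $\pi(G\cap W)$ is a neighborhood of $\bar x^*$.*

In particular, *a locally Lipschitzian gradient map on an open subset of a Hilbert space is open, provided it is injective and proper on some closed ball around each point.* To our knowledge this is new even for smooth functions, since the Hessians may be degenerate and need not be Fredholm operators.

The idea is to consider the least gap between $f$ and its tilted Moreau envelope, and to show that this gap does not depend on the tilt.

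*Proof.* We use the normalization of Section 2, with $c\le\gamma$. The assumption implies:

**(P)** if $(x_n,x_n^*)\in G\cap W$ and $x_n^*\to u^*$, then $(x_n,x_n^*)$ converges to the unique point of $G\cap W$ projecting onto $u^*$.

*Step 1: the envelope.* Let $q:=(a,a^*)\in B[0,\sigma]$ and let $(p_n)$ be given by Lemma 2. By (1), (8) and the last assertion of that lemma,

$$-2\gamma\|x_n-x_m\|^2\le\langle x_n^*-x_m^*,x_n-x_m\rangle\le-8\gamma\|x_n-x_m\|^2+o(1).$$

Hence $(p_n)$ converges to a point $P(q):=(x,x^*)\in G$, with $\|P(q)\|\le19\|q\|$. The infimum in (3) is attained at $x$. Setting $d:=x-a$, we have $x^*=a^*-4j'(d)$.

Inequality (4) with $b=a$ gives

$$f(a)-e(q)\ge3\|d\|^2.\tag{9}$$

We also claim that for all $(u,u^*)\in Z$

$$e(a+u,a^*+u^*)\ge e(q)+\langle x^*,u\rangle-\langle u^*,d\rangle-2\|u\|^2-\frac{\|u^*\|^2}{8\gamma}.\tag{10}$$

Indeed, write a point of $B[0,\rho]$ as $x+u+v$. By (1) and (8), the value at this point of the function whose infimum is the left side of (10) is at least

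$$e(q)+\langle x^*,u\rangle-\langle u^*,d+v\rangle+4\gamma\|v\|^2-\gamma\|u+v\|^2.$$

Using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ and minimizing in $v$, we get (10).

*Step 2: the least gap.* Choose $r\in\,]0,\sigma/2]$ with $B[0,40r]\subset W$. By (P), there is $r'\in\,]0,r/4]$ such that $\|x\|\le r/4$ whenever $(x,x^*)\in G\cap W$ and $\|x^*\|\le3r'$. For $\|a^*\|<r'$, set

$$\psi(a^*):=\inf_{\|a\|\le r}\big(f(a)-e(a,a^*)\big).$$

This function is Lipschitzian. By (9) and the inequality $f\ge-j$,

$$0\le\psi(a^*)\le-e(0,a^*)\le\|a^*\|^2/12.\tag{11}$$

Fix $a^*$, and let $a_n$ realize the infimum $\psi(a^*)$ up to $\eta_n^2$, where $\eta_n\to0_+$. Write now $(x_n,x_n^*):=P(a_n,a^*)\in G\cap W$ and $d_n:=x_n-a_n$. By (9) and (11), for $n$ large we have $\|d_n\|\le r'/6$. Hence $\|x_n^*\|\le3r'$, so that $\|x_n\|\le r/4$ and $\|a_n\|\le r/2$.

For $\|u\|\le r/2$, the definition of $\psi$ and (10) therefore give

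$$f(a_n+u)\ge\psi(a^*)+e(a_n+u,a^*)\ge f(a_n)+\langle x_n^*,u\rangle-2\|u\|^2-\eta_n^2.$$

Lemma 1, applied on $B[a_n,\eta_n]$, yields $y_n$ and $y_n^*\in\partial f(y_n)$ with

$$y_n-a_n\to0,\qquad y_n^*-x_n^*\to0,\tag{12}$$

and $f(y_n)\le f(a_n)+o(1)\le17r^2+o(1)$. Since $17r^2<\rho$, we have $(y_n,y_n^*)\in G\cap W$ for $n$ large.

*Step 3: the gap is constant.* Let $\bar d\in\partial_F\psi(a^*)\subset X$. For $u^*$ small, (10) gives

$$\psi(a^*+u^*)\le f(a_n)-e(a_n,a^*+u^*)\le\psi(a^*)+\eta_n^2+\langle u^*,d_n\rangle+\frac{\|u^*\|^2}{8\gamma}.$$

Thus $\langle u^*,\bar d-d_n\rangle\le\eta_n^2+o(\|u^*\|)$, with a remainder independent of $n$. Take the supremum over $\|u^*\|=\tau$, divide by $\tau$, and let first $n\to\infty$ and then $\tau\to0$. This shows that $d_n\to\bar d$ in norm.

Consequently $x_n^*\to a^*-4j'(\bar d)$, and by (12) the sequence $(y_n^*)$ has the same limit. By (P), $x_n-y_n\to0$. Using (12) again, we get $d_n\to0$, so that $\bar d=0$.

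We have shown that $\psi$ has no firm subgradient other than $0$ on the open ball of radius $r'$. A Lipschitzian function with this property on a ball of an Asplund space is constant, by the approximate mean value theorem [10, Sect. 3.2]. By (11), $\psi=0$.

Now (9) shows that for every $a^*$ in this ball one has $d_n\to0$, hence $x_n^*\to a^*$. By (P), $a^*\in\pi(G\cap W)$. $\square$

Four examples show the role of the assumptions in Theorems 2 and 3.

1. The shift on $\ell_2$ satisfies (7), is proper, and is not open. Thus the potential is essential.
2. A compact, injective, self-adjoint operator on $\ell_2$ is a gradient map that is not open. Thus injectivity alone is not enough.
3. For $f(x):=-|x|-x^2/2$ on $\mathbb R$, the multimap $\partial_Lf$ has a closed graph and satisfies (7), but its range is $\mathbb R\setminus\,]-1,1[$. Thus prox-regularity cannot simply be omitted.
4. If $Y$ is not reflexive, the derivative of $(y,y^*)\mapsto\langle y^*,y\rangle$ is an isomorphism of $Y\times Y^*$ onto a proper subspace of its dual. Thus Theorem 2 fails without reflexivity.

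## 4 Surjectivity and Multiplier Systems

Nirenberg [12] asked whether a continuous expanding map of a Hilbert space into itself must be onto when its range has an interior point. This is so for maps of class $C^1$ (see [2]), but not in general, as Ives and Preiss have shown [7]. For the following potential operators the answer is positive, and no interior point is needed.

**Corollary 1.** *Let $T:=\partial g+\varphi'$, where $g$ is closed, proper and convex and $\varphi:X\to\mathbb R$ has a locally Lipschitzian derivative. Then $T(X)=X^*$ in each of the following cases:*

*(a) $X$ is reflexive and (7) holds on the whole graph of $T$;*

*(b) $X$ is 2-convex and $\pi$ is injective and proper on the graph of $T$.*

*Proof.* The graph of $T$ is nonempty and closed. In both cases the range of $T$ is therefore nonempty and closed. It is open by Theorem 2 or Theorem 3. $\square$

For gradient maps on Hilbert spaces, the Lipschitz property in case (a) can be relaxed to a Hölder property with any exponent greater than $1/2$.

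**Proposition 1.** *Let $f$ be a differentiable function on a Hilbert space $X$ whose gradient satisfies (7) on its whole graph. Suppose that for each $x$ one has $\|\nabla f(x')-\nabla f(x)\|^2=o(\|x'-x\|)$ as $x'\to x$. Then $\nabla f$ is onto.*

*Proof.* The range $R$ of $\nabla f$ is closed, so the points having a nearest point in $R$ are dense in $X$. If $R\ne X$, pick $b\notin R$ with a nearest point $\nabla f(x_0)$. Set $w:=\nabla f(x_0)-b$ and $\phi:=\langle w\mid\nabla f(\cdot)\rangle$. Then

$$2(\phi(x)-\phi(x_0))\ge-\|\nabla f(x)-\nabla f(x_0)\|^2.$$

Given $\varepsilon>0$, there is thus $r>0$ such that $\phi\ge\phi(x_0)-\varepsilon r$ on $B[x_0,2r]$.

The quotient $\phi_t(x):=(f(x+tw)-f(x))/t$ is the mean of $\phi$ on $[x,x+tw]$. Hence, for $t$ small, $x_0$ minimizes $\phi_t$ on $B[x_0,r]$ up to $2\varepsilon r$. Lemma 1 gives a point where $\|\nabla\phi_t\|\le6\varepsilon$. But (7) implies $\|\nabla\phi_t\|\ge\|w\|/\kappa$ everywhere, a contradiction for $\varepsilon$ small. $\square$

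Since Theorem 3 involves no minimality, it also applies to saddle points. Let $X,Y$ be Hilbert spaces, let $\varphi:X\to\mathbb R$ and $g:X\to Y$ have locally Lipschitzian derivatives, and let $h$ be closed, proper and convex on $Y$. The perturbed multiplier system for the minimization of $\varphi+h\circ g$ is

$$\nabla\varphi(x)+g'(x)^Ty=a,\qquad y\in\partial h(g(x)-b).\tag{13}$$

Let $\Sigma$ be the set of its solutions $(x,y,a,b)$.

**Corollary 2.** *Suppose that the projection $(x,y,a,b)\mapsto(a,b)$ is injective and proper on a neighborhood in $\Sigma$ of a solution $(\bar x,\bar y,0,0)$. Then for all small $(a,b)$ the system (13) has a unique solution near $(\bar x,\bar y)$, and this solution depends continuously on $(a,b)$.*

As $\Sigma$ is closed, the assumption holds whenever nearby solutions satisfy an a priori estimate

$$\|(x,y)-(x',y')\|\le\omega(\|(a,b)-(a',b')\|)$$

with a modulus of continuity $\omega$.

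*Proof.* Let $e_1h$ be the Moreau envelope of $h$ with parameter $1$. Its gradient is Lipschitzian, and $y=\nabla e_1h(u)$ if, and only if, $y\in\partial h(u-y)$. The augmented Lagrangian

$$L(x,v):=\varphi(x)+(e_1h)(g(x)+v)-\tfrac12\|v\|^2$$

therefore has a locally Lipschitzian gradient, and (13) is equivalent to $\nabla L(x,y-b)=(a,b)$. So a linear isomorphism preserving $(a,b)$ maps $\Sigma$ onto the graph of $\nabla L$. The result follows from Theorem 3. $\square$

## 5 Lipschitzian Functions of Finitely Many Variables

In finite dimensions a topological argument can replace prox-regularity. The next statement is closely related to the involutivity of microsupports of sheaves, due to Kashiwara and Schapira [8, Chap. VI], whose proof rests on an estimate of the same kind. We give a direct argument, borrowing the method of generating functions from symplectic topology (see [19]).

**Theorem 4.** *Let $f:\mathbb R^N\to\mathbb R$ be locally Lipschitzian, let $T:=\partial_Cf$, and let $\bar x^*\in\partial_Lf(\bar x)$. Then $D_F^*T(\bar p)\subset D_ST(\bar p)$. If $\partial_Lf=\partial_Cf$ near $\bar x$, in particular if $f$ is of class $C^1$, then $D_L^*T(\bar p)\subset D_ST(\bar p)$.*

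*Proof.* The second assertion follows from the first one, applied at nearby points. We use Euclidean norms and may suppose that $\bar p=0$ and that $f$ has compact support. Let $G$ be the graph of $T$, which is closed, and let the form $\ell$ of (2) belong to $N_F(G,0)$.

Given $\varepsilon>0$, take $r\in\,]0,\varepsilon]$ such that $\ell(p)\le\varepsilon\|p\|$ on $G\cap B[0,r]$, and set

$$k(p):=\varepsilon r+\ell(p)-3\varepsilon\|p\|^2/r.$$

The compact set $C:=\{p\in G\cap B[0,r]:k(p)\ge0\}$ lies in the open ball of radius $r$. Let $\chi\ge0$ be smooth, supported in that ball and equal to $1$ on an open set $O\supset C$. The function $H:=\chi\max(k,0)^2$ is of class $C^1$ and $H(0)>0$. By compactness, the points of the support of $H$ that are close enough to $G$ lie in $O$.

For $t>0$ consider

$$S(x,u,v):=f(x+u)-f(x)-\langle v,u\rangle+tH(x,v).$$

As $0\in\partial_Lf(0)$, there is a proximal subgradient $v_0$ of $f$ at some $x_0$ with $H(x_0,v_0)>0$. For some $c>0$ we have $f(x_0+u)\ge f(x_0)+\langle v_0,u\rangle-c\|u\|^2$ for all $u$. Hence on the affine space

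$$V:=\{(x_0,u,v_0-(c+1)u):u\in\mathbb R^N\}$$

we have $S\ge\|u\|^2+tH\ge2\beta$ for some $\beta>0$.

Let $Q:=\{(x,u,u):\|u\|\le R,\ \|x\|\le R'\}$. If first $R$ and then $R'$ are taken large enough, $S\le0$ on the relative boundary of $Q$. Moreover $V$ is complementary to the span of $Q$ and meets it in the relative interior of $Q$. This is the geometry of the saddle point theorem [20, Chap. 2]: a $C^1$ function whose infimum on $V$ exceeds its maximum on the boundary of $Q$ has a Palais–Smale sequence at a level not less than that infimum.

Replace $f$ by mollifications $f_n$, and let $S_n$ be the resulting functions, which converge uniformly to $S$. For $n$ large we obtain points $(x_n,u_n,v_n)$ at which $S_n\ge\beta$ and $\|\nabla S_n\|\le1/n$. The partial derivatives in $v$ and $u$ show that $(u_n)$ and $(v_n)$ are bounded. So is $(x_n)$, since otherwise we would have $u_n\to0$ and $S_n(x_n,u_n,v_n)\to0$ along a subsequence.

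Limits of gradients of the $f_n$ are Clarke subgradients of $f$. A cluster point $(x,u,v)$ therefore satisfies $S(x,u,v)\ge\beta$ and, with the partial gradients of $H$ taken at $(x,v)$,

$$u=tH_v,\qquad p:=(x+u,v)\in G,\qquad p':=(x,v+tH_x)\in G.$$

If $H(x,v)$ were $0$, we would have $\nabla H(x,v)=0$, hence $u=0$ and $S(x,u,v)=0$. So $H(x,v)>0$. Since $(x,v)$ is within $O(t)$ of $G$, it lies in $O$ for $t$ small. Then $\nabla H=\mu\nabla k$ at this point, with $\mu:=2k(x,v)$ positive and bounded. As $\|\nabla k-(w^*,-w)\|\le6\varepsilon$, we conclude that

$$\|p'-p-t\mu(w,w^*)\|\le6\varepsilon t\mu.$$

For $t$ small, $p$ and $p'$ lie in $B[0,2\varepsilon]$. Hence $w^*\in D_ST(0)(w)$. $\square$

## 6 Graphical Derivatives and Coderivatives

Let us return to the inclusion of Rockafellar and Zagrodny ([18], [17, Theorem 13.57]). A function $f$ is *twice Mosco epi-differentiable* at $\bar p$ if the quotients

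$$f_t(u):=t^{-2}\big(f(\bar x+tu)-f(\bar x)-t\langle\bar x^*,u\rangle\big)$$

converge in the sense of Mosco as $t\to0_+$. Under this assumption Penot [14, Proposition 1] relates the epi-derivative to the graphical derivative. The next result continues this chain to the coderivative. The use of homogeneity in its proof comes from [18]; the additional task is to do without compactness.

**Proposition 2.** *Let $X$ be reflexive, and let $f$ be closed, proper, convex and twice Mosco epi-differentiable at $\bar p\in\operatorname{gph}\partial f$. Then $D(\partial f)(\bar p)(w)\subset D_L^*(\partial f)(\bar p)(w)$ for all $w\in X$.*

*Proof.* Let $\bar p=0$ and $G:=\operatorname{gph}\partial f$. The limit $h$ of $(f_t)$ is closed, proper, convex and positively homogeneous of degree $2$. Set $G_t:=t^{-1}G=\operatorname{gph}\partial f_t$ and $G_0:=\operatorname{gph}\partial h$.

We use two classical facts. First, $f_t^*\to h^*$ in the sense of Mosco [11]. Second, by the Brøndsted–Rockafellar theorem, a pair satisfying $g(u)+g^*(u^*)-\langle u^*,u\rangle\le m^2$, with $g$ closed, proper and convex, is within distance $2m$ of $\operatorname{gph}\partial g$. Together they show that $\operatorname{dist}(q,G_t)\to0$ for $q\in G_0$.

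Suppose that $t_n\to0_+$ and that $p_n:=(u_n,u_n^*)\in G_{t_n}$ converges weakly to $p:=(u,u^*)$. Passing to the limit in the Fenchel equality gives

$$h(u)+h^*(u^*)-\langle u^*,u\rangle\le\liminf_n\langle u_n^*-u^*,u_n-u\rangle.\tag{14}$$

In particular, the graph of $D(\partial f)(0)$ is contained in $G_0$. If moreover $\|p_n-q\|\to m$, then $\|p-q\|\le m$ and the right side of (14) is at most $m^2$. By reflexivity, it follows that

$$\operatorname{dist}(q,G_0)\le3\liminf_{t\to0_+}\operatorname{dist}(q,G_t)\qquad\forall q\in Z.\tag{15}$$

Let $\bar q:=(w,w^*)\in G_0$ and let $\ell$ be as in (2), so that $\ell(\bar q)=0$. For $p:=(u,u^*)\in G_0$, homogeneity gives $2h(u)=\langle u^*,u\rangle$. The inequality $h(u)\ge h(w)+\langle w^*,u-w\rangle$ then reads

$$\ell(p)\le\langle u^*-w^*,u-w\rangle\le\tfrac14\|p-\bar q\|^2.$$

Consequently $\ell(q)\le\|\ell\|\operatorname{dist}(q,G_0)+r^2$ whenever $\|q-\bar q\|=r$.

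Fix $r\in\,]0,1[$ and a finite dimensional subspace $E$ of $Z$ containing $\bar q$. With $K:=3\|\ell\|+1$, set

$$\theta_t(q):=K\operatorname{dist}(q,G_t)-\ell(q)+2r\|q-\bar q\|.$$

Then $\theta_t(\bar q)\to0$, while (15) gives $\liminf_t\theta_t(q)\ge r^2$ when $\|q-\bar q\|=r$. The functions $\theta_t$ are equi-Lipschitzian. So, for $t$ small, $\theta_t$ attains its minimum on $E\cap B[\bar q,r]$ at a relative interior point $q_0$.

Choose $p_0\in G_t$ almost nearest to $q_0$. Apply Lemma 1 in $Z\times E$ at $(p_0,q_0)$, with the firm subdifferential, to the indicator function of $G_t\times E$ and the convex function

$$(p,q)\mapsto K\|p-q\|-\ell(q)+2r\|q-\bar q\|.$$

Taking the errors small enough, we obtain $p\in G_t$, bounded independently of $t$, and $\xi\in N_F(G_t,p)=N_F(G,tp)$ with

$$\|\xi\|\le K+1,\qquad\|(\xi-\ell)|_E\|\le3r.$$

Let $A_n$ be the set of firm normals of norm at most $K+1$ to $G$ at points of $B[0,1/n]$. We have shown that $\ell$ lies in the weak closure of each $A_n$. Hence $(\ell,0)$ lies in the weak closure of the bounded set $\bigcup_nA_n\times\{1/n\}$. In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set. Thus $w^*\in D_L^*(\partial f)(0)(w)$. $\square$

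In contrast with Theorem 1, this inclusion needs a differentiability assumption.

**Proposition 3.** *There is a convex function $f$ on $\mathbb R^2$ with a Lipschitzian gradient such that $\nabla f(0)=0$ and, for $w:=(1,0)$,*

$$D(\nabla f)(0,0)(w)\not\subset D_L^*(\nabla f)(0,0)(w).$$

*Proof.* Adding $(c/2)\|\cdot\|^2$ to $f$ translates both sets by $cw$, so we may disregard convexity.

Let $(x,y)$ be the coordinates and let $r$ be the distance to $(2,0)$. Take a smooth function $\alpha$ with $\alpha(r)=\pi$ for $r\le3/2$ and $\alpha(r)=0$ for $r\ge7/4$, and set

$$\phi_0(x,y):=y\cos\alpha(r)+(x-2)\sin\alpha(r).$$

This is the second component of the diffeomorphism that rotates each circle of radius $r$ about $(2,0)$ by the angle $\alpha(r)$. So $\phi_0$ has no critical point. It equals $-y$ for $r\le3/2$ and $y$ for $r\ge7/4$.

Let $m(y):=\int_{\mathbb R}(\phi_0(x,y)-y)\,dx$. Choose a smooth function $\beta$ with compact support in $]4,\infty[$, with integral $1$, and with $\sup|\beta|\cdot\sup|m'|\le1/2$. The function $\phi(x,y):=\phi_0(x,y)-\beta(x)m(y)$ has no critical point and equals $y$ outside a compact set. Hence $\|\nabla\phi\|\ge\nu$ for some $\nu\in\,]0,1]$. By the choice of $m$,

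$$\chi(x,y):=\int_0^x(\phi(s,y)-y)\,ds$$

is smooth, with compact support in $\{x\ge1/4\}$.

The function $F:=xy+\chi$ satisfies $F_x=\phi$ and

$$F_y(x,0)=\int_0^x\cos\alpha(2-s)\,ds\qquad(0\le x\le2).$$

The integrand is $1$ on $[0,1/4]$ and $-1$ on $[1/2,2]$. Thus $F_y(a,0)=0$ for some $a\in[1/2,1]$. Since $\phi(a,0)=0$, we have $\nabla F(a,0)=0$.

Take $\lambda>1$ so large that the functions $\chi(\lambda^n\cdot)$ have disjoint supports, and set

$$f(x,y):=xy+\sum_{n\ge0}\lambda^{-2n}\chi(\lambda^nx,\lambda^ny).$$

The partial sums converge uniformly together with their gradients, and their Hessians are uniformly bounded. So $\nabla f$ is Lipschitzian. It vanishes at the points $(\lambda^{-n}a,0)$, whence $0\in D(\nabla f)(0,0)(w)$.

On the other hand, the scalarization formula for Lipschitzian maps [17, Proposition 9.24] gives $D_L^*(\nabla f)(0,0)(w)=\partial_Lf_x(0)$. Away from the origin, $f_x$ is smooth and $\|\nabla f_x\|\ge\nu$. At the origin, every firm subgradient of $f_x$ has second component $1$, because $f_x(0,y)=y$. Therefore $0\notin\partial_Lf_x(0)$. $\square$

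## 7 Conclusion

For the subdifferential of a convex function of finitely many variables, the primal and dual second derivatives fit into the chain

$$DT\subset D_L^*T\subset D_ST.$$

The first inclusion holds under twice epi-differentiability and can fail without it. The second one always holds, and its firm version extends to prox-regular functions on any Banach space, for directions in that space. It is thus the more robust form of Schwarz's theorem, and it is the one that turns uniqueness into existence.

We do not know whether Theorem 3 holds in every reflexive space. Nor do we know whether an expanding gradient map on a Hilbert space is onto when it is merely continuous. Proposition 1 does not go below the Hölder exponent $1/2$, and the linking argument of Section 5 is finite dimensional.
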